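# A Simpler Proof of an Improved Bound for Data Migration and Open Shop Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data migration problem, the edges of a transfer graph must be scheduled without preemption so that edges with a common endpoint never overlap. Edges have integer lengths and release times, vertices have non-negative weights, and the goal is to minimize the weighted sum of vertex completion times. Gandhi, Halldórsson, Kortsarz and Shachnai (*ACM Transactions on Algorithms*, 2006) presented a 5.06-approximation algorithm for this problem and for its special case, the open shop problem $O|r_j|\sum w_jC_j$. Their 2013 corrigendum repaired the analysis and lowered the ratio to 4.96.

We give a short, self-contained proof of their theorem, with the better ratio $4.71+\epsilon$ for any fixed $\epsilon>0$. The algorithm is deterministic. It solves a linear program of polynomial size and makes each edge wait for an amount of time equal to the smaller $\alpha$-point of its endpoints. The analysis consists of counting the idle time of one vertex and integrating over $\alpha$. For unit length edges that are all released at time 0, the same method gives the ratio $1+\sqrt2$.

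**Key Words and Phrases:** Approximation algorithms, data migration, open shop, interval-indexed linear program, $\alpha$-points.

## 1 Introduction

When a storage system changes its data layout, objects have to be sent between disks, and each disk can handle only one transfer at a time. A disk returns to normal service once its last transfer is over. The task is described by a *transfer graph*, with a vertex for each disk and an edge for each transfer. The length of an edge is the duration of its transfer.

Coffman et al. [2] studied the makespan of such schedules. We consider the weighted sum of the completion times of the disks. For edges released at time 0, Kim [13] obtained the ratio 3 for unit lengths and 9 for arbitrary lengths. The main theorem of Gandhi, Halldórsson, Kortsarz and Shachnai [3, Theorem 5.5] gives the ratio 5.06 for arbitrary lengths and release times. After Sviridenko found an unjustified assumption in the proof, the same authors amended it and obtained 4.96 [4]. This is the best earlier ratio that we know of (see also [18]). Gandhi and Mestre [5] gave a primal-dual algorithm with the weaker ratio 5.83. For unit lengths without release times, Mestre [14] achieved about 2.618, which Rohwedder and Schnaars [18] recently lowered to 2.617.

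Non-preemptive open shop scheduling, $O|r_j|\sum w_jC_j$, is a special case of data migration [3], and is already MAX-SNP hard [10]. Before [3], the best ratio for it was 5.83, due to Queyranne and Sviridenko [17]. They also gave a $(2+\epsilon)$-approximation for the preemptive version [16].

**Our Contribution** We prove the main theorem of [3] by a shorter argument, which gives the ratio $4.71+\epsilon$ and hence also implies the bound of [4]. The only outside result that we use is that rational linear programs can be solved in polynomial time [12].

The proof in [3] starts from a linear program (LP) with exponentially many constraints and derives a quadratic inequality for its solutions. It then analyzes two wait functions, treating separately the edges that overtake an edge of higher priority. Finally, it reduces the comparison of the two schedules to a function of three variables, which is optimized numerically. The corrigendum [4] is an amendment of that proof; our step-by-step comparison is with the text of [3].

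We need none of these steps. Our LP has polynomial size, and the only property that we take from it is a linear load bound. There is one wait function and there are no priorities, so overtaking plays no role. Each vertex $u$ completes by time $(1+1/\alpha)(W_u+q_u)$, where $W_u$ is its $\alpha$-point and $q_u$ is the trivial lower bound on its completion time. The LP completion time of $u$ is the average of its $\alpha$-points, each of which is at least $q_u$. Thus the $\alpha$-points with $\alpha>1/2$ pay for $W_u$, and those with $\alpha\le 1/2$ pay for $q_u$.

The ingredients are known, and our contribution is their combination.

- The waiting rule is that of [3], which builds on [9]. Our Lemma 5.1 reworks the counting in [3, Lemma 5.3]. Ranking an edge by the smaller of two vertex labels appears in [5].
- Interval-indexed LPs come from Hall et al. [8], $\alpha$-points from [15, 8], and averaging over $\alpha$ from [6, 1].
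- Bounding the load of $\alpha$-points with a loss of $1/\alpha$, and then averaging, is the "slow motion" idea of Schulz and Skutella [19]. Its uses closest to ours are for preemptive open shops [16] and for coflow deadlines [11].

In Section 6, which the main theorem does not need, we apply the same argument to unit length edges released at time 0. This lowers the ratio for that case from 2.617 to $1+\sqrt2<2.415$.

## 2 Relation of Data Migration and Open Shop Scheduling

**Data Migration Problem** The input is a graph $G=(V,E)$, possibly with parallel edges. Each vertex $v$ has a rational weight $w_v\ge0$. Each edge $e$ has a length $p_e$ and a release time $r_e$, both non-negative integers. We write $E(v)$ for the set of edges at $v$, and $p(S)=\sum_{e\in S}p_e$.

A schedule processes each edge $e$ without interruption for $p_e$ time units, starting no earlier than $r_e$. Edges with a common endpoint may not overlap, and an edge of length 0 occupies no time. The completion time $C_v$ of $v$ is the time at which the last edge of $E(v)$ finishes; we may assume that no vertex is isolated. We wish to minimize $\sum_v w_vC_v$, and we denote the minimum by $OPT$. In every schedule, $C_v$ is at least

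$$q_v=\max\Big\{p(E(v)),\ \max_{e\in E(v)}r_e\Big\}.$$

**Open Shop Scheduling Problem** Here each job $j$ has a weight $w_j$, a release time $r_j$, and one operation on each machine. Operations are not preempted, and two of them may not overlap if they share a job or a machine. The cost is the weighted sum of job completion times.

Following [3], create a vertex of weight $w_j$ for each job $j$ and a vertex of weight 0 for each machine. Represent each operation of $j$ by an edge between $j$ and its machine, with the same length and with release time $r_j$. The two instances have the same schedules and the same costs, so it suffices to treat data migration.

## 3 A Linear Programming Relaxation

Let $H=\max_e r_e+p(E)$. Some optimal schedule has integer completion times that are at most $H$: start every edge as early as possible while keeping the order at each vertex.

Fix a rational $\epsilon>0$. Let $T$ consist of 0 and the integers $\lfloor(1+\epsilon)^k\rfloor$, $k=0,1,2,\dots$, up to the first one that is at least $H$. The set $T$ has polynomial size. Rounding an integer in $[0,H]$ up to $T$ increases it by a factor of at most $1+\epsilon$.

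For $v\in V$ and $t\in T$, the variable $x_{v,t}$ indicates that the rounded completion time of $v$ is $t$.

$$
\begin{aligned}
\text{(LP)}\quad\text{minimize}\quad&\sum_{v\in V}w_v\sum_{t\in T}t\,x_{v,t}&&&&(1)\\
\text{subject to:}\quad&\sum_{t\in T}x_{v,t}=1,&&\forall v\in V&&(2)\\
&x_{v,t}=0,&&\forall v\in V,\ t\in T,\ t<q_v&&(3)\\
&\sum_{e=(u,v)\in E(v)}p_e\sum_{s\le t}x_{u,s}\le t,&&\forall v\in V,\ t\in T&&(4)\\
&x_{v,t}\ge0,&&\forall v\in V,\ t\in T.&&(5)
\end{aligned}
$$

The rounded completion times of the optimal schedule give a feasible solution. Indeed, (2), (3) and (5) are immediate. The left side of (4) adds up lengths of edges at $v$ whose other endpoints have completed by time $t$, and these edges are processed in $[0,t]$ without overlap.

From now on, $x$ is an optimal LP solution and $C_v^*=\sum_t t\,x_{v,t}$. We have shown that

$$OPT^*:=\sum_{v\in V}w_vC_v^*\le(1+\epsilon)\,OPT.\tag{6}$$

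Note that (4) holds for every real $t\ge0$, since its left side changes only at points of $T$.

### 3.1 A Property of the LP

For $\alpha\in(0,1]$, the *$\alpha$-point* of a vertex $v$ is

$$W_v(\alpha)=\min\Big\{t\in T:\ \sum_{s\le t}x_{v,s}\ge\alpha\Big\}.$$

As a function of $\alpha$, it takes each value $t$ on an interval of length $x_{v,t}$. Together with (3), this gives

$$W_v(\alpha)\ge q_v\qquad\text{and}\qquad\int_0^1W_v(\alpha)\,d\alpha=C_v^*.\tag{7}$$

For an edge $e=(u,v)$, let $W_e(\alpha)=\min\{W_u(\alpha),W_v(\alpha)\}$. We omit the argument $\alpha$ when it is fixed.

**Lemma 3.1** *For any $\alpha\in(0,1]$, vertex $v$ and $t\ge0$, the edges $e\in E(v)$ with $W_e\le t$ have total length at most $t/\alpha$.*

**Proof:** If $W_v\le t$, then $p(E(v))\le q_v\le t$ by (7). Otherwise, each such edge $e=(u,v)$ has $W_u\le t$, and so it contributes at least $\alpha p_e$ to the left side of (4). ∎

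## 4 Algorithm

Call the interval $[t,t+1)$ *step $t$*. An edge $e$ started at time $t$ makes its endpoints *busy* in steps $t,\dots,t+p_e-1$. A vertex that is not busy is *idle*. An unstarted edge *waits* in a step if both of its endpoints are idle in that step. Several edges at the same vertex may wait together.

For a fixed $\alpha$, the procedure in Fig. 1 starts an edge $e$ as soon as it has waited $W_e$ steps and both of its endpoints are idle.

```
SCHEDULE(α)
1  wait(e) ← 0 for every edge e
2  for t = 0, 1, 2, ... until all edges have started do
3      for each unstarted edge e = (u,v), in input order, do
4          if u and v are idle in step t and wait(e) = W_e(α) then
5              start e at time t
6      for each unstarted edge e = (u,v) do
7          if u and v are idle in step t then wait(e) ← wait(e) + 1
```

Figure 1: The schedule for a given $\alpha$

An edge with $wait(e)=W_e$ cannot pass the test in line 7, because it would have been started in line 5. In every step until the end, some edge waits or is processed. Hence the procedure terminates, and each edge $e$ waits exactly $W_e$ steps before it starts.

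The schedule is feasible. Line 4 prevents overlaps, and an edge $e=(u,v)$ starts no earlier than $W_e\ge\min\{q_u,q_v\}\ge r_e$. To run the procedure in polynomial time, advance $t$ directly to the next time at which an edge finishes or completes its waiting. There are at most $2|E|$ such times.

**The full algorithm** solves (LP), runs SCHEDULE($\alpha$) for each $\alpha$ that equals a positive partial sum $\sum_{s\le t}x_{v,s}$, and returns the cheapest schedule. This takes at most $|V||T|$ runs. Rounding any $\alpha\in(0,1]$ up to the nearest such partial sum changes no $\alpha$-point. Therefore the returned cost, $ALG$, is at most the cost of SCHEDULE($\alpha$) for *every* $\alpha\in(0,1]$.

## 5 Analysis

Let $\widetilde C_u$ be the completion time of vertex $u$ in SCHEDULE($\alpha$).

**Lemma 5.1** *For any $\alpha\in(0,1]$ and vertex $u$, we have $\widetilde C_u\le(1+1/\alpha)(W_u+q_u)$.*

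**Proof:** Let $e=(u,v)$ be an edge that finishes at time $\widetilde C_u$. Let $I$ be the number of steps before that time in which the *other* endpoint $v$ is idle.

In each of these steps $e$ is still unstarted, so either $e$ waits or $u$ is busy. Thus

$$I\le W_e+p(E(u))\le W_u+q_u.$$

An edge $f\in E(v)$ waits only when $v$ is idle. If it starts before time $\widetilde C_u$, it therefore has $W_f\le I$. By Lemma 3.1, $v$ is busy in at most $I/\alpha$ steps before time $\widetilde C_u$. Adding the idle and busy steps of $v$ gives $\widetilde C_u\le I+I/\alpha$. ∎

**Combining the solutions** It remains to average this bound over $\alpha\in[1/2,1]$. Define $\rho$ by

$$\frac1\rho=\int_{1/2}^1\frac{\alpha}{1+\alpha}\,d\alpha=\frac12-\ln\frac43,$$

so that $\rho=4.7099\ldots<4.71$.

**Lemma 5.2** $ALG\le\rho\cdot OPT^*$.

**Proof:** By Lemma 5.1, for every $\alpha\in(0,1]$,

$$\frac{\alpha}{1+\alpha}\,ALG\le\sum_{u\in V}w_u\big(q_u+W_u(\alpha)\big).$$

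Integrating over $[1/2,1]$ and using both parts of (7), we get

$$\frac{ALG}{\rho}\le\sum_{u\in V}w_u\Big(\frac{q_u}{2}+\int_{1/2}^1W_u(\alpha)\,d\alpha\Big)\le\sum_{u\in V}w_u\int_0^1W_u(\alpha)\,d\alpha=OPT^*.\qquad∎$$

Lemma 5.2, inequality (6) and the reduction in Section 2 prove the main result.

**Theorem 5.3** *For every fixed $\epsilon>0$, there is a deterministic polynomial time algorithm with approximation ratio $(1+\epsilon)\rho$, where $\rho<4.71$, for data migration with non-negative vertex weights and arbitrary non-negative integer lengths and release times. The same holds for the open shop problem $O|r_j|\sum w_jC_j$.*

Already $\epsilon=1/20$ gives a ratio below 4.95. The theorem thus contains the bound 5.06 of [3], the bound 5.03 stated there for zero release times, and the bound 4.96 of [4].

## 6 Unit Processing Times

Suppose that $p_e=1$ and $r_e=0$ for all edges, with parallel edges listed individually in the input. Then $H=|E|$, so we can take $T=\{0,1,\dots,H\}$. No rounding is needed, and $OPT^*\le OPT$.

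In this case we replace waiting by list scheduling [7], as in [13]. Given $\alpha$, take the edges in non-decreasing order of $W_e$, breaking ties by input order. Place each edge in the first step in which both of its endpoints are still idle. Try the same values of $\alpha$ as in Section 4, and let $ALG$ be the least cost found.

An edge $e=(u,v)$ is kept out of a step only by another edge at $u$, or by an edge $f\in E(v)$ with $W_f\le W_e\le W_u$. There are $q_u-1$ edges of the first kind. By Lemma 3.1, there are at most $W_u/\alpha$ of the second. Hence every edge at $u$ finishes by time $q_u+W_u/\alpha$, and for every $\alpha\in(0,1]$,

$$\alpha\cdot ALG\le\sum_{u\in V}w_u\big(\alpha q_u+W_u(\alpha)\big).$$

Let $a=\sqrt2-1$, so that $\int_a^1\alpha\,d\alpha=(1-a^2)/2=a$. Integrating over $[a,1]$ and using (7) gives

$$a\cdot ALG\le\sum_{u\in V}w_u\Big(a\,q_u+\int_a^1W_u(\alpha)\,d\alpha\Big)\le OPT^*\le OPT.$$

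Since $1/a=1+\sqrt2$, this proves the following.

**Theorem 6.1** *Data migration with unit length edges, all released at time 0, has a deterministic polynomial time $(1+\sqrt2)$-approximation algorithm.*
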